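\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algorithmic}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}

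\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Near-Optimal Downlink-Uplink Beamforming for Wireless Federated Learning with Polylogarithmically Many Pilots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much channel training is needed to design downlink and uplink beamformers for analog federated learning with an $N$-antenna base station and $K$ devices. The channels are arbitrary, reciprocal and fixed during a round, and the aggregation weights are prescribed. Estimating the channels takes at least $\min\{N,K\}$ pilot symbols. We give a protocol that never estimates them. For any fixed $\epsilon>0$ it uses $O(\log^3(NK\Delta))$ pilot symbols, where $\Delta$ is a known bound on the dynamic range of the weighted channel gains. With probability at least $0.9$, it returns beam covariances whose round-trip noise is within a factor $1+\epsilon$ of the global optimum over all unbiased linear transceivers with perfect channel knowledge. The protocol obeys peak power limits and needs a polylogarithmic per-antenna pilot SNR, which repetition can supply. Conversely, for $N^3\le K\le\exp(N^{1/5})$, every protocol that comes within a constant factor of the optimal uplink noise needs $\Omega(\log N\log K)$ pilot symbols, even without noise. On the same instances our protocol uses $O(\log^2N\log K)$.
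\end{abstract}

\section{Introduction}

In wireless federated learning (FL), a base station (BS) repeatedly broadcasts a model to $K$ devices and collects an average of their updates. With analog multicast and over-the-air aggregation, the number of channel uses spent on models does not depend on $K$. A BS with $N$ antennas can reduce the noise on both links by beamforming. However, the usual designs start from the full $N\times K$ channel matrix. Each pilot symbol reveals one linear combination of its rows or of its columns, so acquiring it takes at least $\min\{N,K\}$ symbols, and orthogonal uplink pilots take $K$. In a large network, training thus brings back the overhead that over-the-air aggregation was meant to remove.

Receive beamforming for FL was studied in \cite{Yang}. Zhang, Dong, Liang, Afana and Ahmed \cite{Zhang23,Zhang25} introduced joint downlink-uplink design. They bound the training loss by a weighted sum of inverse signal-to-noise ratios (SNRs) and reduce it by alternating projected gradient steps. Their method requires perfect channel state information (CSI) at the BS and has no global guarantee. Even with perfect CSI, choosing one beam for the worst device is NP-hard \cite{SDL}, and one beam can be worse than the best covariance by a factor of order $K$ \cite{LSTZ}. Randomized Alamouti beams can emulate a covariance at full symbol rate \cite{WMS}.

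Several methods avoid per-device CSI. Devices can share a pilot \cite{YMA,Blind} or feed back channel statistics over the air \cite{ZhuHuang}. Terminals can also exchange pilots back and forth over a reciprocal channel. This implements the power method on one link \cite{Dahl} and alternating optimization in a network \cite{Shi,Gouda}. To our knowledge, no such method has been proved to approach the global optimum for arbitrary channels with far fewer than $\min\{N,K\}$ symbols, and the number of symbols that is necessary has not been studied.

In this paper we show that this number is polylogarithmic, for reciprocal channels and prescribed aggregation weights. In our protocol every device echoes the pilots of the BS, with a gain that falls as the device accumulates received power. With probability at least $0.9$, it comes within a factor $1+\epsilon$ of the perfect-CSI optimum on both links (Theorem~\ref{thm:up}). It needs known bounds on the channel gains, one common control value per stage, and a polylogarithmic per-antenna pilot SNR or the corresponding repetition. We also prove a lower bound of order $\log N\log K$ for $N^3\le K\le \exp(N^{1/5})$, and show that short training must have many adaptive rounds (Theorem~\ref{thm:low}). In that range the dependence on $K$ is tight, and a factor $\log N$ remains open.

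The closest mathematical work concerns positive semidefinite programs \cite{JainYao,ALO,JLT}. With noiseless pilots, a polylogarithmic count could also be obtained by running such a solver through our echo operation. The solvers in \cite{ALO,JLT} estimate every constraint in every iteration from a sketch with logarithmically many vectors, each computed accurately. We use one noisy vector per stage and never estimate a constraint. The analysis rests on an inequality showing that the progress of each stage pays for the energy of the next (Lemma~\ref{lem:pay}). The covering argument around it is in the style of Young \cite{Young}. Single-vector sketches appear in \cite{CDST}, and trace-power potentials with random power iterations appear in robust statistics \cite{DKPP}. Our lower bound uses the spiked matrix and the determinant potential of Simchowitz, El Alaoui and Recht \cite{SER}, together with a reduction that converts the number of devices into a rank.

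\section{System Model}

\subsection{FL System}

Device $k\in\{1,\dots,K\}$ has a loss $F_k:\mathbb{R}^D\to\mathbb{R}$. The goal is to find the minimizer $\bth^\star$ of $F=\sum_k\rho_kF_k$, where the weights $\rho_k>0$ sum to one. In round $t$, the BS broadcasts $\bth_t$. Device $k$ forms an estimate $\hat\bth_{k,t}$ and updates it locally to $\bth_{k,t}$. The BS then estimates $\sum_k\rho_k\bth_{k,t}$, and this estimate becomes $\bth_{t+1}$. The aggregation weights in \cite{Zhang23} vary with the beams and powers. Here they are prescribed, so that the average is the one that defines $F$.

\subsection{Wireless Communication Model}

Let $N\ge2$ and $K\ge3$, and let $\bh_k\in\C^N$ be the channel of the single-antenna device $k$. If the BS sends $\bv\in\C^N$, device $k$ receives $\bv^H\bh_k$ plus $\CN(0,\sigma_{\rm d}^2)$ noise. If the devices send scalars $x_k$, the BS receives $\sum_k\bh_kx_k$ plus $\CN(\mathbf 0,\sigma_{\rm u}^2\bI)$ noise. All noise samples are independent. A \emph{pilot symbol} is one such channel use, in either direction, subject to $\|\bv\|^2\le P^{\rm dl}$ or $|x_k|^2\le P_k^{\rm ul}$.

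\begin{assumption}\label{as:chan}
The channels are arbitrary, are the same in both directions, and stay fixed during training and the model exchange that follows. No terminal knows them. The BS may broadcast one real number per training stage over an error-free control channel. All terminals know a lower bound $\gamma$ on the per-antenna SNRs:
\begin{equation}\label{eq:snr}
\frac{P^{\rm dl}\|\bh_k\|^2}{N\sigma_{\rm d}^2}\ge\gamma,\qquad
\frac{P_k^{\rm ul}\|\bh_k\|^2}{N\sigma_{\rm u}^2}\ge\gamma\qquad\text{for all }k.
\end{equation}
\end{assumption}

The devices send no control messages. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

\section{Downlink-Uplink Transmissions for FL}

\subsection{Model Broadcast and Aggregation}

We compare our design with all \emph{unbiased linear transceivers}, using any number $n$ of channel uses per link.

On the downlink, the BS sends the columns of $\bS(\bth)=\sum_{j=1}^D\theta_j\bS_j\in\C^{N\times n}$. Each device applies a real-linear unbiased estimator, with total mean squared error $\mathrm{MSE}_k^{\rm dl}$.

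On the uplink, device $k$ sends $\sum_j\theta_{k,j}\bb_{k,j}\in\C^n$. The BS applies a real-linear estimator that is unbiased for $\sum_k\rho_k\bth_k$, with total error $\mathrm{MSE}^{\rm ul}$.

All coefficients may depend on the channels and on common randomness, and unbiasedness holds for each realization. For every model with squared norm at most a fixed $\Theta$, the expected energies must be at most $DP^{\rm dl}$ and $DP_k^{\rm ul}$. Given weights $\omega_k>0$, the \emph{round-trip noise} is
\begin{equation}\label{eq:H}
H=\sum_{k=1}^K\omega_k\,\mathrm{MSE}_k^{\rm dl}+\mathrm{MSE}^{\rm ul}.
\end{equation}
Once the aggregation weights are fixed, the per-round objective of \cite{Zhang23} is a multiple of \eqref{eq:H} for suitable $\omega_k$. The following standard estimate shows how $H$ controls training.

\begin{lemma}
Let each $F_k$ be $L$-smooth and $\lambda$-strongly convex. Let each device take one step of size $\eta\le1/L$ along an unbiased stochastic gradient of variance at most $\mu$. Fix the transceivers, and let $H_t$ be the value of \eqref{eq:H} in round $t$ with $\omega_k=\rho_k$. Then
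\[
\E[F(\bth_T)]-F(\bth^\star)\le\frac L2\Big[(1-\eta\lambda)^{2T}\|\bth_0-\bth^\star\|^2+\sum_{t=0}^{T-1}(1-\eta\lambda)^{2(T-1-t)}(H_t+\eta^2\mu)\Big].
\]
\end{lemma}
\begin{IEEEproof}
The maps $\phi_k(\bth)=\bth-\eta\nabla F_k(\bth)$ are $(1-\eta\lambda)$-Lipschitz, and $\sum_k\rho_k\phi_k(\bth^\star)=\bth^\star$. All noises have zero conditional mean. By Jensen's inequality, $e_t=\E\|\bth_t-\bth^\star\|^2$ satisfies
\[
e_{t+1}\le(1-\eta\lambda)^2\sum_k\rho_k\big(e_t+\mathrm{MSE}^{\rm dl}_k\big)+\eta^2\mu+\mathrm{MSE}^{\rm ul}.
\]
Iterate this inequality and use $L$-smoothness.
\end{IEEEproof}

\subsection{The Perfect-CSI Optimum}

Put $c_k=\omega_k\sigma_{\rm d}^2\Theta/(2P^{\rm dl})$ and $d_k=\rho_k^2\sigma_{\rm u}^2\Theta/(2P_k^{\rm ul})$. For positive semidefinite $\bX,\bW$ of unit trace, define
\begin{equation}\label{eq:calH}
\mathcal H(\bX,\bW)=\sum_{k=1}^K\frac{c_k}{\bh_k^H\bX\bh_k}+\max_{k}\frac{d_k}{\bh_k^H\bW\bh_k},\qquad H^\star=\min_{\bX,\bW}\mathcal H(\bX,\bW).
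\end{equation}
Single-beam designs correspond to rank-one matrices. Part (iii) below uses the stochastic Alamouti scheme of Wu, Ma and So \cite{WMS}.

\begin{proposition}\label{prop:bench}
(i) Every unbiased linear transceiver has $H\ge H^\star$.

Now let $\bX$ and $\bW$ be given as sums of outer products of beams, and let each device know its own complex gain on each of these beams.

(ii) Some transceiver attains $H=\mathcal H(\bX,\bW)$.

(iii) If $4$ divides $D$, some transceiver with only $D/2$ channel uses per link attains $H=2\mathcal H(\bX,\bW)$.

In (ii) and (iii), the uplink also uses one common scale factor, determined by the second term of \eqref{eq:calH}.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:bench}.
\end{IEEEproof}

\subsection{The Pilot Echo}

Let $\ba_k=\kappa_k\bh_k$, where $\kappa_k>0$ is known to device $k$. Let device $k$ hold a weight $y_k>0$, and put $\bPsi=\sum_ky_k\ba_k\ba_k^H$. An \emph{echo} of $\bv$ with range $R$ takes two pilot symbols.
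\begin{itemize}
\item The BS sends $\sqrt{P^{\rm dl}/R}\,\bv$. Device $k$ conjugates and rescales its observation to obtain $z_k=\ba_k^H\bv+\nu_k$, where $\nu_k$ is noise.
\item Device $k$ sends $\kappa_ky_kz_k\sqrt{N\gamma\sigma_{\rm u}^2/(16R)}$. The BS divides its observation by the same square root.
\end{itemize}

\begin{lemma}\label{lem:echo}
The echo returns $\bPsi\bv+\be$, where $\be$ is circular Gaussian and independent of $\bv$. The variance of $\nu_k$ is at most $R\|\ba_k\|^2/(N\gamma)$. If $\|\bPsi\|\le2$, the covariance of $\be$ is at most $20R\,\bI/(N\gamma)$. If also $\|\bv\|^2\le R$ and $|\nu_k|^2\le R\|\ba_k\|^2$ for all $k$, then all peak power limits are met.
\end{lemma}
\begin{IEEEproof}
The bound on $\nu_k$ follows from \eqref{eq:snr}. If $\|\bPsi\|\le2$, then $y_k\|\ba_k\|^2\le2$. The forwarded noise $\sum_ky_k\ba_k\nu_k$ therefore has covariance at most $2R\bPsi/(N\gamma)\preceq4R\,\bI/(N\gamma)$. The BS noise adds $16R\,\bI/(N\gamma)$. Under the last two conditions $|z_k|^2\le4R\|\ba_k\|^2$, so device $k$ uses power at most $N\gamma\sigma_{\rm u}^2/\|\bh_k\|^2\le P_k^{\rm ul}$.
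\end{IEEEproof}

Although all $K$ devices forward their noise, the bound on $\be$ does not depend on $K$.

\section{Joint Downlink-Uplink Beamforming Design}

Our aim is to minimize \eqref{eq:calH} using echoes alone. We need only coarse knowledge of the path losses.

\begin{assumption}\label{as:range}
Device $k$ knows $c_k$ and $d_k$. All terminals know $N$, $K$, and numbers $b^{\rm dl},b^{\rm ul}>0$ and $\Delta\ge1$ such that $\|\bh_k\|^2/(b^{\rm dl}c_k)$ and $\|\bh_k\|^2/(b^{\rm ul}d_k)$ lie in $[1,\Delta]$ for all $k$.
\end{assumption}

Both links reduce to one problem. For $q\ge1$ and vectors with $1\le\|\ba_k\|^2\le\Delta$, let
\begin{equation}\label{eq:Jq}
J_q(\bX)=\tr(\bX)\Big(\sum_{k=1}^K(\ba_k^H\bX\ba_k)^{-q}\Big)^{1/q},\qquad V=\min_{\bX\succeq0,\ \bX\ne\mathbf 0}J_q(\bX).
\end{equation}
Using $\ba_k^H\bX\ba_k\le\Delta\tr\bX$ for one bound and $\bX=\bI$ for the other, we get
\begin{equation}\label{eq:Vrange}
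K^{1/q}/\Delta\le V\le NK^{1/q}.
\end{equation}
Let $\delta\in(0,0.1]$ be an accuracy parameter. For the downlink, take $\ba_k=\bh_k/\sqrt{b^{\rm dl}c_k}$ and $q=1$. For the uplink, take $\ba_k=\bh_k/\sqrt{b^{\rm ul}d_k}$ and $q=(\ln K)/\delta$. The $q$-norm in \eqref{eq:Jq} is then within a factor $K^{1/q}=e^\delta$ of the maximum.

\subsection{Echo Beamforming Algorithm}

Algorithm~\ref{alg} has $B$ stages of $m=2p+1$ pilot symbols each. Let
\[
\mathcal L=\ln\frac{4NK^{1+1/q}\Delta}{\delta^{q+1}},\qquad B=\Big\lceil\frac{m\mathcal L}{\ln(1+\delta)}\Big\rceil,
\]
where $m\ge3$ is the smallest odd integer for which
\begin{equation}\label{eq:m}
(1+\delta)^m\ge(4N\Delta B/\delta)^2.
\end{equation}
Thus $m=O(\delta^{-1}\ln(N\Delta\mathcal L/\delta))$. The remaining constants are
\begin{equation}\label{eq:par}
\alpha_0=\frac{\delta^{q+1}}{K\Delta},\qquad E_0=\frac{\delta K^{1/q}}{\Delta},\qquad
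\varrho=\frac{16B}{\delta}\ln\frac{2Bm}{\delta},\qquad \gamma_0=\frac{10mB\varrho}{\delta^2}.
\end{equation}
The BS keeps the total beam energy $E_i$, and device $k$ keeps its total measured gain $u_{k,i}$. For $0\le i\le B$, these determine
\begin{equation}\label{eq:stage}
s_i^2=\frac{\delta E_i}{NB},\qquad
\alpha_i=\alpha_0\Big(\frac{(1+\delta)^iE_0}{E_i}\Big)^{1/m},\qquad
y_{k,i}=\alpha_iu_{k,i}^{-q-1},\qquad
\bPsi_i=\sum_ky_{k,i}\ba_k\ba_k^H.
\end{equation}
A pilot that would exceed its power limit is clipped.

\begin{algorithm}[t]
\caption{Echo beamforming for problem \eqref{eq:Jq}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialization:} Each device sets $u_{k,0}=\delta$.
\FOR{$i=0,\dots,B-1$}
\STATE 1) The BS announces $E_i$. Device $k$ computes $y_{k,i}$ from \eqref{eq:stage}. The range is $R_i=\varrho E_i$.
\STATE 2) The BS draws $\bxi_i\sim\CN(\mathbf 0,\bI)$. Starting from $s_i\bxi_i$, it performs $p$ successive echoes, each on the output of the previous one. Call the result $\bw_i$.
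\STATE 3) The BS sends $\bw_i$ as in the first half of an echo. Device $k$ obtains $z_{k,i}=\ba_k^H\bw_i+\nu_{k,i}$.
\STATE 4) Device $k$ sets $u_{k,i+1}=u_{k,i}+|z_{k,i}|^2$. The BS sets $E_{i+1}=E_i+\|\bw_i\|^2$.
\ENDFOR
\STATE \textbf{Output:} $\hat\bX/\tr\hat\bX$, where $\hat\bX=\sum_{i<B}\bw_i\bw_i^H+s_B^2\sum_{i<B}\bxi_i\bxi_i^H$.
\end{algorithmic}
\end{algorithm}

Poorly served devices echo most strongly, so each new beam turns toward them. The slowly rising multiplier $\alpha_i$ keeps this process going. Each symbol costs $O(N)$ operations at the BS and $O(1)$ at each device.

\subsection{Convergence Analysis}

We analyze the process without clipping, and show in Appendix~\ref{app:up} that clipping is unlikely to occur. Let $\mathcal F_i$ be the history before stage $i$. Define
\[
G_i=\Big(\sum_ku_{k,i}^{-q}\Big)^{-1/q},\qquad
U_i=\frac{\alpha_i}{q}\big(G_i^{-q}-G_{i+1}^{-q}\big)\ge0,\qquad
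Q_i=s_i^2\tr\bPsi_i^m .
\]
Here $G_i$ is a soft minimum of the gains, $U_i$ measures the progress of stage $i$, and $Q_i$ controls the expected energy of its beam. A random beam may overshoot badly for some devices. The next lemma shows that the resulting drop in their weights compensates for this.

\begin{lemma}\label{lem:pay}
For $i<B$, we have $Q_{i+1}\le(1+\delta)Q_i$ and
\[
\E[Q_{i+1}\mid\mathcal F_i]\le(1+\delta)\,\E[U_i\mid\mathcal F_i].
\]
\end{lemma}
\begin{IEEEproof}
Let $\bPsi_+=\alpha_i\sum_ku_{k,i+1}^{-q-1}\ba_k\ba_k^H$, so that $\mathbf 0\preceq\bPsi_+\preceq\bPsi_i$. By \eqref{eq:stage}, $s_i^2\alpha_i^m$ grows by exactly $1+\delta$ per stage. Hence $Q_{i+1}=(1+\delta)s_i^2\tr\bPsi_+^m$, which gives the first claim.

Let $\be$ be a unit eigenvector of $\bPsi_+$ with eigenvalue $x$. Jensen's inequality gives $\be^H\bPsi_i^{2p}\be\ge(\be^H\bPsi_i\be)^{2p}\ge x^{2p}$. Multiplying by $x$ and summing over an eigenbasis gives $\tr\bPsi_+^m\le\tr(\bPsi_i^{2p}\bPsi_+)$. With $\mu_k=s_i^2\ba_k^H\bPsi_i^{2p}\ba_k$, this reads
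\begin{equation}\label{eq:pay}
Q_{i+1}\le(1+\delta)\alpha_i\sum_k\mu_k\big(u_{k,i}+|z_{k,i}|^2\big)^{-q-1}.
\end{equation}
Given $\mathcal F_i$, the variable $z_{k,i}$ equals $s_i\ba_k^H\bPsi_i^p\bxi_i$ plus independent circular Gaussian noise. So $|z_{k,i}|^2$ is exponential with some mean $\hat\mu_k\ge\mu_k$. For an exponential variable $\zeta$ of mean $\hat\mu$, integration by parts gives
\[
\hat\mu\,\E\big[(u+\zeta)^{-q-1}\big]=\frac1q\,\E\big[u^{-q}-(u+\zeta)^{-q}\big].
\]
Applying this to each term of \eqref{eq:pay} proves the second claim.
\end{IEEEproof}

\begin{lemma}\label{lem:dual}
If $\|\bPsi_i\|\le1+\delta$, then $\alpha_i\le(1+\delta)VG_i^{q+1}$. If also $i<B$, then $U_i\le(1+\delta)V(G_{i+1}-G_i)$.
\end{lemma}
\begin{IEEEproof}
Scale a minimizer $\bX^\star$ of \eqref{eq:Jq} so that its gains $g_k=\ba_k^H\bX^\star\ba_k$ satisfy $\sum_kg_k^{-q}=1$. Then $\tr\bX^\star=V$. By H\"older's inequality,
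\[
G_i^{-q}=\sum_k\big(g_ku_{k,i}^{-q-1}\big)^{\frac q{q+1}}\big(g_k^{-q}\big)^{\frac1{q+1}}
\le\Big(\frac{\tr(\bPsi_i\bX^\star)}{\alpha_i}\Big)^{\frac q{q+1}}
\le\Big(\frac{(1+\delta)V}{\alpha_i}\Big)^{\frac q{q+1}}.
\]
This is the first claim. The second follows from the convexity bound $G_i^{-q}-G_{i+1}^{-q}\le qG_i^{-q-1}(G_{i+1}-G_i)$.
\end{IEEEproof}

Together, the lemmas say that the energy spent is about $V$ times the soft minimum gain obtained, which is the optimal ratio.

\begin{theorem}\label{thm:up}
Let Assumptions~\ref{as:chan} and~\ref{as:range} hold, and let $\epsilon\in(0,1]$. Run Algorithm~\ref{alg} once for each link with $\delta=\epsilon/C_0$, where $C_0$ is a sufficiently large absolute constant. Suppose that $\gamma\ge\gamma_0$ in both runs; the threshold $\gamma_0$ in \eqref{eq:par} is polynomial in $1/\epsilon$ and $\ln(NK\Delta)$. Then the two runs use
\begin{equation}\label{eq:count}
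O\Big(\frac{\ln(2/\epsilon)}{\epsilon^4}\,\ln^2\Big(\frac{N\Delta\ln K}{\epsilon}\Big)\ln(NK\Delta)\Big)
\end{equation}
pilot symbols. With probability at least $0.9$, their outputs satisfy
\[
\mathcal H(\bX,\bW)\le(1+\epsilon)H^\star ,
\]
and each of the two terms of $\mathcal H$ is within a factor $1+\epsilon$ of its own minimum. If $\gamma<\gamma_0$, the same guarantee holds when every symbol is repeated $\lceil\gamma_0/\gamma\rceil$ times.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:up}.
\end{IEEEproof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:up}, suppose that after training each device knows its complex gains on the $2B$ output beams of each link, and that the common uplink scale factor is available. If $4$ divides $D$, then with probability at least $0.9$ the resulting transceiver uses $D/2$ channel uses per link and has at most $2(1+\epsilon)$ times the round-trip noise of any unbiased linear transceiver with perfect CSI and any bandwidth.
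\end{corollary}
\begin{IEEEproof}
Combine Theorem~\ref{thm:up} with Proposition~\ref{prop:bench}.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:up} accounts for all noise during training. Corollary~\ref{cor} idealizes the data phase by taking the effective gains and the scale factor as exact, as \cite{Zhang23} does for one beam. Every output beam has already been sent as a pilot, but we do not analyze the error of estimating these quantities. The data energy budgets hold on average over the random Alamouti beams.
\end{remark}

\begin{remark}
Averaging the outputs of $j$ independent executions gives $\mathcal H\le2(1+\epsilon)H^\star$ with probability at least $1-e^{-0.32j}$. Indeed, by Hoeffding's inequality at least half of them succeed with that probability, and $\mathcal H$ is convex, decreasing and homogeneous of degree $-1$.
\end{remark}

\section{Lower Bound on the Training Length}

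We now allow much stronger protocols. Pilots are noiseless and have unlimited power. All terminals share their observations for free and may use any randomized processing. The only access to the channels is through pilot symbols. A \emph{batch} is a group of symbols chosen before any of their outcomes is seen.

The protocol outputs an uplink covariance $\bW$ of unit trace. This loses no generality: by Appendix~\ref{app:bench}, any linear estimator chosen by the BS defines a $\bW$ that bounds its error from below, even if the devices later learn their channels perfectly.

\begin{theorem}\label{thm:low}
For every $C\ge1$ there is $c>0$ with the following property. Let $N^3\le K\le\exp(N^{1/5})$, and let all $d_k$ be equal. There is a channel distribution such that, for every protocol that uses either
\begin{itemize}
\item[(a)] at most $c\ln N\ln K$ pilot symbols, or
\item[(b)] at most $N^{1/4}$ pilot symbols in at most $c\ln N$ batches,
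\end{itemize}
the following holds with probability $1-o(1)$ as $N\to\infty$, uniformly over $K$ and the protocol. All gains satisfy $N/4\le\|\bh_k\|^2\le4N$, and
\[
\max_k\frac{d_k}{\bh_k^H\bW\bh_k}>C\min_{\bW'\succeq0,\ \tr\bW'=1}\ \max_k\frac{d_k}{\bh_k^H\bW'\bh_k}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:low}.
\end{IEEEproof}

The hard channels share a hidden subspace. Serving the worst of $K$ devices requires $\Omega(\log K)$ of its directions, and each direction costs $\Omega(\log N)$ symbols. These channels have $\Delta=16$, so for fixed $\epsilon$ the count \eqref{eq:count} is $O(\ln^2N\ln K)$. Part (b) shows that a protocol with a bounded number of adaptive rounds needs polynomially many symbols to guarantee a constant factor.

\section{Conclusion}

For reciprocal channels and prescribed aggregation weights, near-optimal downlink and uplink beam covariances can be trained over the air with polylogarithmically many noisy pilots, without estimating any channel. The number of devices enters through a logarithm, and this is necessary in the range covered by Theorem~\ref{thm:low}. These are scaling results. We have not optimized the constants or simulated the protocol, and orthogonal pilots remain cheaper for a few dozen devices. Closing the remaining factor $\log N$ and allowing imperfect reciprocity are open problems.

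\appendices

\section{Proof of Proposition~\ref{prop:bench}}\label{app:bench}

\emph{Part (i).} On the downlink, the energy budget gives $\E\|\bS_j\|_F^2\le DP^{\rm dl}/\Theta$. Hence
\[
\bX=\frac{\Theta}{D^2P^{\rm dl}}\,\E\sum_j\bS_j\bS_j^H
\]
has trace at most one. An unbiased estimator of $\theta_j$ at device $k$ uses a vector $\bb$ with $\operatorname{Re}(\bb^H\bS_j^H\bh_k)=1$. Its variance is $\sigma_{\rm d}^2\|\bb\|^2/2\ge\sigma_{\rm d}^2/(2\|\bS_j^H\bh_k\|^2)$. Jensen's inequality, over $j$ and the common randomness, gives $\omega_k\mathrm{MSE}_k^{\rm dl}\ge c_k/(\bh_k^H\bX\bh_k)$.

On the uplink, write the $j$-th estimate as $\operatorname{Re}\tr(\bS_j^H\bY)$, where $\bY\in\C^{N\times n}$ is the received block and the $\bS_j$ now denote combiners. Put $\bm\Sigma=\E\sum_j\bS_j\bS_j^H$, so that $\mathrm{MSE}^{\rm ul}=\sigma_{\rm u}^2\tr(\bm\Sigma)/2$. Unbiasedness requires $\operatorname{Re}(\bb_{k,j}^T\bS_j^H\bh_k)=\rho_k$, and the budget gives $\E\|\bb_{k,j}\|^2\le DP_k^{\rm ul}/\Theta$. Summing over $j$ and applying the Cauchy--Schwarz inequality gives $\bh_k^H\bm\Sigma\bh_k\ge\rho_k^2\Theta/P_k^{\rm ul}$. With $\bW=\bm\Sigma/\tr\bm\Sigma$, we obtain $\mathrm{MSE}^{\rm ul}\ge d_k/(\bh_k^H\bW\bh_k)$ for every $k$.

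\emph{Parts (ii) and (iii).} Split the model into blocks. Suppose that a block encoder $\bS(\cdot)$ satisfies
\begin{equation}\label{eq:conf}
\E\|\bS(\bth)\|_F^2=\|\bth\|^2,\qquad\|\bS(\bth)^H\bh_k\|^2=g_k\|\bth\|^2
\end{equation}
for all $\bth$, where $g_k$ may be random. On the downlink, scale it by $\sqrt{DP^{\rm dl}/\Theta}$. Matched filtering then gives $\omega_k\mathrm{MSE}_k^{\rm dl}=c_k\E[1/g_k]$.

On the uplink, device $k$ sends the conjugate of $\chi\rho_k\bS(\bth_k)^H\bh_k/g_k$, and the BS uses the combiners $\bS_j/\chi$. Polarizing \eqref{eq:conf} shows that the estimate is unbiased. The largest common scale $\chi$ allowed by the budgets gives $\mathrm{MSE}^{\rm ul}=\max_kd_k\E[1/g_k]$.

Write $\bX=\bB\bB^H$, with the beams as the columns of $\bB$; the construction for $\bW$ is the same. For (ii), take blocks of one coordinate and $\bS(\theta)=\theta\bB$. Then $g_k=\bh_k^H\bX\bh_k$.

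For (iii), pack four coordinates into $x_1,x_2\in\C$. Draw $\bxi,\bxi'\sim\CN(\mathbf 0,\bI/2)$ independently from the common randomness, and take
\[
\bS=\bB\,[\bxi,\ \bxi']\begin{bmatrix}x_1&-\bar x_2\\x_2&\bar x_1\end{bmatrix}.
\]
Then \eqref{eq:conf} holds, and $g_k$ is a sum of two independent exponentials of mean $\bh_k^H\bX\bh_k/2$. Hence $\E[1/g_k]=2/(\bh_k^H\bX\bh_k)$. In both constructions the only channel knowledge that device $k$ uses is $\bB^H\bh_k$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

We show that one run gives $J_q(\hat\bX)\le(1+O(\delta))V$ with probability at least $0.95$. All implied constants are absolute, and $\delta$ is below an absolute constant.

For $\bv\sim\CN(\mathbf 0,\bC)$ and $x>0$, we have
\begin{equation}\label{eq:tails}
\Pr(\|\bv\|^2\ge x)\le2e^{-x/(2\tr\bC)},\qquad\Pr(\|\bv\|^2\le x)\le\frac{ex}{\tr\bC}.
\end{equation}
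These follow from Markov's inequality, since $\E e^{\|\bv\|^2/(2\tr\bC)}\le2$ and $\E e^{-\|\bv\|^2/x}=1/\det(\bI+\bC/x)\le x/\tr\bC$.

\emph{Step 1: The echo remains stable.}
Call an index $i\le B$ \emph{regular} if $Q_i\le4BE_i/\delta$. This event is $\mathcal F_i$-measurable. At a regular index, $\tr\bPsi_i^m\le4NB^2/\delta^2$, so \eqref{eq:m} gives
\begin{equation}\label{eq:norm}
\|\bPsi_i\|\le1+\delta .
\end{equation}
The choice of $\alpha_0$ gives $\|\bPsi_0\|\le1$. Hence $Q_0\le Ns_0^2\le E_0$, and index $0$ is regular.

Fix a regular $i<B$ and condition on $\mathcal F_i$. By Lemma~\ref{lem:echo} and $\gamma\ge\gamma_0$, each echo adds noise of covariance at most $(2\delta s_i^2/m)\bI$. After $j\le p$ echoes, the vector is therefore circular Gaussian with covariance $\bC_j$ satisfying
\[
s_i^2\bPsi_i^{2j}\preceq\bC_j\preceq s_i^2\bPsi_i^{2j}+\frac{2\delta s_i^2}m\sum_{l<j}\bPsi_i^{2l}.
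\]
Since $x^{2l}\le1+x^m$ for $x\ge0$ and $l\le p$, we get
\begin{equation}\label{eq:cov}
\tr\bC_j\le(1+\delta)\Big(Q_i+\frac{\delta E_i}B\Big)\le\frac{8BE_i}\delta .
\end{equation}
Also, $\tr\bC_p\ge Q_i/(1+\delta)\ge Q_{i+1}/(1+\delta)^2$, by \eqref{eq:norm} and Lemma~\ref{lem:pay}. If $i+1$ is not regular, then
\[
\|\bw_i\|^2\le E_{i+1}<\frac{\delta Q_{i+1}}{4B}\le\frac{(1+\delta)^2\delta}{4B}\tr\bC_p .
\]
By \eqref{eq:tails}, this has probability at most $\delta/B$. Thus all indices $0,\dots,B$ are regular with probability at least $1-\delta$.

\emph{Step 2: Expected energy.}
Let $\tau$ be the first irregular index, or $B$ if there is none, and let $U=\sum_{i<\tau}U_i$. Put
\[
\bar\alpha=\alpha_0(1+\delta)^{B/m},\qquad G_*=(\bar\alpha/V)^{1/(q+1)},\qquad S=VG_* .
\]
These three quantities are deterministic. We have $\alpha_i\le\bar\alpha$ for all $i$, and $4NK^{1/q}\le\bar\alpha\le8NK^{1/q}$. By \eqref{eq:Vrange},
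\begin{equation}\label{eq:Gstar}
\bar\alpha\ge4V,\qquad1\le G_*\le\sqrt{8N\Delta},\qquad E_0\le\delta S.
\end{equation}
We claim that
\begin{equation}\label{eq:U}
U\le(1+\delta)VG_\tau,\qquad U\le4S.
\end{equation}
The first bound follows by summing Lemma~\ref{lem:dual}. For the second, split the stages $i<\tau$ into three groups.
\begin{itemize}
\item Those with $G_{i+1}\le G_*$ contribute at most $(1+\delta)S$, by Lemma~\ref{lem:dual}.
\item Those with $G_i\ge G_*$ contribute at most $\bar\alpha G_*^{-q}/q\le S$, by telescoping.
\item At most one stage has $G_i<G_*<G_{i+1}$. It contributes at most $\alpha_iG_i^{-q}\le(1+\delta)S$.
\end{itemize}

The event $\{i<\tau\}$ is $\mathcal F_i$-measurable, and $\E[E_\tau]$ is finite by \eqref{eq:cov}. Applying \eqref{eq:cov} and then Lemma~\ref{lem:pay} gives
\begin{align*}
\E[E_\tau]&\le E_0+(1+\delta)\,\E\sum_{i<\tau}Q_i+2\delta\,\E[E_\tau]\\
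&\le E_0+(1+\delta)Q_0+(1+\delta)^2\E[U]+2\delta\,\E[E_\tau].
\end{align*}
With \eqref{eq:Gstar} and \eqref{eq:U}, it follows that
\begin{equation}\label{eq:EE}
\E[E_\tau-U]\le O(\delta)S,\qquad\E[E_\tau]\le5S .
\end{equation}

\emph{Step 3: A good event.}
Let $\mathcal G$ be the event that all of the following hold.
\begin{itemize}
\item[(G1)] All indices are regular, and $E_B\le5S/\delta$.
\item[(G2)] In each stage $i$, every vector sent has $\|\bv\|^2\le R_i$, and every downlink noise sample has $|\nu_k|^2\le R_i\|\ba_k\|^2$.
\item[(G3)] We have $\sum_i\|\bxi_i\|^2\le2NB$. For every $k$, we have $\sum_i|\ba_k^H\bxi_i|^2\ge B\|\ba_k\|^2/4$ and $\sum_i|\nu_{k,i}|^2/\E[|\nu_{k,i}|^2\mid\mathcal F_i]\le4B$.
\end{itemize}
By Step~1, \eqref{eq:EE} and Markov's inequality, (G1) fails with probability at most $2\delta$.

In a regular stage, \eqref{eq:tails} and \eqref{eq:cov} show that a given vector violates (G2) with probability at most $\delta/(Bm)$. There are at most $Bm$ such vectors. Some noise sample violates (G2) with probability at most $KBm\,e^{-\gamma_0}\le\delta$.

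After normalization, each sum in (G3) consists of at least $B$ independent unit exponentials. By the Chernoff bound, each of the $2K+1$ conditions fails with probability at most $e^{-0.3B}$, and $B\ge10\ln(K/\delta)$.

Therefore $\Pr(\mathcal G^c)=O(\delta)$. By Lemma~\ref{lem:echo}, no clipping occurs on $\mathcal G$, so there the actual protocol agrees with the process analyzed.

\emph{Step 4: The output on $\mathcal G$.}
By (G1), \eqref{eq:Vrange}, \eqref{eq:Gstar} and \eqref{eq:m},
\[
E_B/E_0\le5\sqrt8\,(N\Delta)^{3/2}/\delta^2\le(1+\delta)^m .
\]
Hence $\alpha_B\ge\bar\alpha/(1+\delta)$. Lemma~\ref{lem:dual} then gives $G_B^{q+1}\ge\bar\alpha/((1+\delta)^2V)$, and so
\begin{equation}\label{eq:GB}
G_B\ge\max\{1,\ G_*/(1+\delta)\}.
\end{equation}
In particular $u_{k,B}\ge G_B\ge1$ for all $k$. Lemma~\ref{lem:echo} and (G3) give
\[
\sum_i|\nu_{k,i}|^2\le\frac{4B\varrho E_B\|\ba_k\|^2}{N\gamma_0}\le\frac{\delta^2E_B\|\ba_k\|^2}{4N}\le\delta s_B^2\sum_i|\ba_k^H\bxi_i|^2 .
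\]
Using $|x+y|^2\le(1+\delta)|x|^2+(1+1/\delta)|y|^2$, we deduce
\[
(1-\delta)u_{k,B}\le u_{k,B}-\delta=\sum_i|z_{k,i}|^2\le(1+\delta)\,\ba_k^H\hat\bX\ba_k .
\]
Moreover, $\tr\hat\bX\le(1+2\delta)E_B$ by (G3). Thus, on $\mathcal G$,
\begin{equation}\label{eq:out}
V\le J_q(\hat\bX)\le(1+O(\delta))\,E_B/G_B .
\end{equation}

\emph{Step 5: Conclusion.}
Let $Y=E_\tau-U$. By \eqref{eq:U}, we always have $Y\ge-4S$. By \eqref{eq:U} and \eqref{eq:out}, we have $Y\ge-O(\delta)S$ on $\mathcal G$. So the negative part of $Y$ has mean $O(\delta)S$, and by \eqref{eq:EE} the same holds for its positive part. Markov's inequality gives $Y\le O(\delta)S$ with probability at least $0.99$. If this event and $\mathcal G$ both hold, then \eqref{eq:U} and \eqref{eq:GB} yield
\[
E_B\le U+O(\delta)S\le(1+O(\delta))VG_B .
\]
By \eqref{eq:out}, $J_q(\hat\bX)\le(1+O(\delta))V$ with probability at least $0.95$.

A union bound over the two links gives the stated guarantee. Each run uses $mB=O(m^2\mathcal L/\delta)$ symbols, and $\mathcal L=O(\ln(N\Delta)+\delta^{-1}\ln(1/\delta)\ln K)$. This gives \eqref{eq:count}. Finally, repeating each symbol $j$ times and averaging multiplies both SNRs in \eqref{eq:snr} by $j$. \hfill$\blacksquare$

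\section{Proof of Theorem~\ref{thm:low}}\label{app:low}

\emph{Step 1: The channels.}
Choose a constant $\beta\ge12$ such that, with $b=32+\ln(1+8\beta^2)$, we have $\beta^2>32e^3bC$. Set $c=1/(96b\ln\beta)$ and $r=\lceil\ln K\rceil$.

Let $\bGam$ be an $N\times N$ matrix from the Gaussian unitary ensemble with entry variance $1/N$. Let $\bU\in\C^{N\times r}$ have independent $\CN(0,1/N)$ entries, and let $\bg_1,\dots,\bg_K\sim\CN(\mathbf 0,\bI_N)$. All of these are independent. Put
\[
\bM=\bGam+\beta\bU\bU^H,\qquad\bh_k=\bM\bg_k .
\]
Since $r=o(N)$, standard Gaussian matrix bounds \cite{DS} show that, with probability $1-o(1)$,
\begin{equation}\label{eq:rm}
\|\bGam\|\le3,\qquad\tfrac12\bI\preceq\bU^H\bU\preceq2\bI,\qquad\|\bM\|\le3\beta,\qquad N/2\le\|\bM\|_F^2\le2N .
\end{equation}
Given such an $\bM$, the map $\bg\mapsto\|\bM\bg\|$ is $3\beta$-Lipschitz. Gaussian concentration and $\ln K\le N^{1/5}$ then give $N/4\le\|\bh_k\|^2\le4N$ for all $k$, with probability $1-o(1)$.

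Let $\bar\bU$ be an orthonormal basis of the range of $\bU$. Under \eqref{eq:rm}, $\bar\bU^H\bM\bar\bU\succeq(\beta/4)\bI$. So $\bar\bU^H\bh_k$ has conditional covariance $\bar\bU^H\bM^2\bar\bU\succeq(\beta^2/16)\bI$. A sum of $r$ unit exponentials is below $e^{-3}r$ with probability at most $(e^{-3}r)^r/r!\le K^{-2}$. Hence $\bW'=\bar\bU\bar\bU^H/r$ satisfies
\begin{equation}\label{eq:opt}
\min_k\bh_k^H\bW'\bh_k\ge\frac{\beta^2}{16e^3}
\end{equation}
with probability $1-o(1)$.

\emph{Step 2: What the protocol learns.}
Give the protocol all the $\bg_k$, and condition on these and on its randomness. A downlink pilot $\bv$ can be simulated from $\bM\bv$, and an uplink pilot from $\bM\sum_kx_k\bg_k$. So the protocol makes $n\le N^{1/4}$ adaptive matrix-vector queries to $\bM$, where $n$ is its symbol budget. We may assume that the query vectors are orthonormal. With each query $\bv$, we also reveal $\bU^H\bv$.

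At any point, let $\bV$ be the matrix of past queries, let $\bV_\perp$ complete it to a unitary matrix, and let $\bA=\bU^H\bV$. Reveal $\bU^H\bv$ before $\bM\bv=\bGam\bv+\beta\bU(\bU^H\bv)$. Then each observation is a linear function of the Gaussian pair $(\bGam,\bU)$, with coefficients determined by earlier observations. The posterior is therefore the same as if $\bV$ and $\bA$ had been fixed in advance. By unitary invariance, the only observation that is informative about $\bV_\perp^H\bU$ is
\[
\bV_\perp^H\bM\bV=\beta(\bV_\perp^H\bU)\bA+\bV_\perp^H\bGam\bV ,
\]
whose last term has independent $\CN(0,1/N)$ entries. Gaussian regression, row by row, gives the posterior mean
\begin{equation}\label{eq:post}
\hat\bU=\bB\bA^H,\qquad\bB=\bV+\beta\bV_\perp\bV_\perp^H\bM\bV(\bI+\beta^2\bA^H\bA)^{-1}.
\end{equation}
Let $\tilde\bU=\bU-\hat\bU$. Then $\bV^H\tilde\bU=\mathbf 0$, and the rows of $\bV_\perp^H\tilde\bU$ are conditionally independent and centered, with covariance at most $\bI/N$. Thus $\E\|\bZ\tilde\bU\|_F^2\le(r/N)\,\E\|\bZ\|_F^2$ for every matrix $\bZ$ determined by the past.

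Apply this to each query, using the posterior at the start of its batch, and to $\bW^{1/2}$, using the final posterior. Put $\varsigma=N^{-1/2}$. Since $r(n+1)/N=o(\varsigma)$, Markov's inequality shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:err}
\sum_{\text{queries }\bv}\|\tilde\bU^H\bv\|^2+\|\bW^{1/2}\tilde\bU\|_F^2\le\varsigma .
\end{equation}
From now on assume \eqref{eq:rm} and \eqref{eq:err}. In particular $\|\bB\|\le1+3\beta^2$ at all times.

\emph{Step 3: Few directions are found.}
For the final $\bA$, let $\bm\Pi$ project onto the eigenvectors of $\bA\bA^H$ with eigenvalue greater than $N^{-1/4}$, and let $r'$ be its rank. We claim that
\begin{equation}\label{eq:rank}
r'\le s,\qquad\text{where } s=\frac{\ln K}{4b}.
\end{equation}
By \eqref{eq:post}, a query $\bv$ appends to $\bA$ the column $\bA\bB^H\bv+\tilde\bU^H\bv$.

In case (a), treat every query as a separate batch. By the matrix determinant lemma, each new column multiplies $\det(\bI+\bA\bA^H/\varsigma)$ by at most $1+(\|\bB\|+1)^2\le\beta^6$. Hence $N^{r'/4}\le\beta^{6n}$, and $n\le c\ln N\ln K$ gives \eqref{eq:rank}.

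In case (b), each batch multiplies $\max\{\|\bA\|,\sqrt\varsigma\}$ by at most $\|\bB\|+2\le\beta^3$. Hence $\|\bA\|^2\le\beta^{6c\ln N}\varsigma\le N^{-1/4}$, so $r'=0$.

Now write $\bW^{1/2}\bM=\bZ_0+\bZ_1$, where $\bZ_0=\beta\bW^{1/2}\bU\bm\Pi\bU^H$. Since $\|\bW^{1/2}\|_F=1$, we have $\|\bZ_0\|_F\le2\beta$. By \eqref{eq:post} and \eqref{eq:err},
\[
\|\bW^{1/2}\bU(\bI-\bm\Pi)\|_F\le\|\bB\|N^{-1/8}+N^{-1/4}=o(1).
\]
So $\|\bZ_1\|_F\le3+o(1)\le4$ for large $N$. With $\bY_j=2\bZ_j^H\bZ_j$ and $\bY=\bY_0+\bY_1$, we obtain
\begin{equation}\label{eq:split}
\bM\bW\bM\preceq\bY,\qquad\operatorname{rank}\bY_0\le s,\qquad\tr\bY_0\le8\beta^2,\qquad\tr\bY_1\le32 .
\end{equation}

\emph{Step 4: Some device is poorly served.}
By concavity of the log-determinant, and since $x\mapsto x\ln(1+a/x)$ is increasing,
\[
\ln\det(\bI+s\bY)\le s\ln(1+\tr\bY_0)+s\tr\bY_1\le sb .
\]
For a fresh $\bg\sim\CN(\mathbf 0,\bI)$, this says that $\E e^{-s\bg^H\bY\bg}\ge K^{-1/4}$. Therefore, for large $N$,
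\begin{equation}\label{eq:mass}
\Pr(\bg^H\bY\bg\le2b)\ge K^{-1/4}-K^{-1/2}\ge\tfrac12K^{-1/4}.
\end{equation}

The matrix $\bY$ may depend on the $\bg_k$, so we need a uniform statement. We use the $\epsilon$-net theorem \cite{BEHW}: for a class of VC dimension $v$, a sample of at least $C_1\pi_0^{-1}(v\ln(2/\pi_0)+\ln(2/\pi_1))$ independent points meets every set in the class of probability at least $\pi_0$, except with probability $\pi_1$. Here $C_1$ is an absolute constant.

The sets $\{\bg:\bg^H\bY\bg\le2b\}$, with $\bY$ Hermitian, are halfspaces in the variable $\bg\bg^H$. Their VC dimension is at most $N^2+1\le2K^{2/3}$. With $\pi_0=K^{-1/4}/2$ and $\pi_1=1/K$, the required sample size is $O(K^{11/12}\ln K)=o(K)$. By \eqref{eq:split} and \eqref{eq:mass}, with probability $1-o(1)$ some device has
\[
\bh_k^H\bW\bh_k\le\bg_k^H\bY\bg_k\le2b .
\]
Comparing with \eqref{eq:opt} and using $\beta^2>32e^3bC$ completes the proof. \hfill$\blacksquare$

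\begin{thebibliography}{99}

\bibitem{Yang}
K.~Yang, T.~Jiang, Y.~Shi, and Z.~Ding, ``Federated learning via over-the-air computation,'' \emph{IEEE Trans. Wireless Commun.}, vol.~19, no.~3, 2020.

\bibitem{Zhang23}
C.~Zhang, M.~Dong, B.~Liang, A.~Afana, and Y.~Ahmed, ``Joint downlink-uplink beamforming for wireless multi-antenna federated learning,'' arXiv:2307.00315, 2023.

\bibitem{Zhang25}
C.~Zhang, M.~Dong, B.~Liang, A.~Afana, and Y.~Ahmed, ``Improving wireless federated learning via joint downlink-uplink beamforming over analog transmission,'' arXiv:2502.02034, 2025.

\bibitem{SDL}
N.~D. Sidiropoulos, T.~N. Davidson, and Z.-Q. Luo, ``Transmit beamforming for physical-layer multicasting,'' \emph{IEEE Trans. Signal Process.}, vol.~54, no.~6, 2006.

\bibitem{LSTZ}
Z.-Q. Luo, N.~D. Sidiropoulos, P.~Tseng, and S.~Zhang, ``Approximation bounds for quadratic optimization with homogeneous quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~18, no.~1, 2007.

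\bibitem{WMS}
X.~Wu, W.-K. Ma, and A.~M.-C. So, ``Physical-layer multicasting by stochastic transmit beamforming and Alamouti space-time coding,'' \emph{IEEE Trans. Signal Process.}, vol.~61, no.~17, 2013.

\bibitem{YMA}
H.~Yang, T.~L. Marzetta, and A.~Ashikhmin, ``Multicast performance of large-scale antenna systems,'' in \emph{Proc. IEEE SPAWC}, 2013.

\bibitem{Blind}
M.~M. Amiri, T.~M. Duman, D.~G\"und\"uz, S.~R. Kulkarni, and H.~V. Poor, ``Blind federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol.~20, no.~8, 2021.

\bibitem{ZhuHuang}
G.~Zhu and K.~Huang, ``MIMO over-the-air computation for high-mobility multimodal sensing,'' \emph{IEEE Internet Things J.}, vol.~6, no.~4, 2019.

\bibitem{Dahl}
T.~Dahl, N.~Christophersen, and D.~Gesbert, ``Blind MIMO eigenmode transmission based on the algebraic power method,'' \emph{IEEE Trans. Signal Process.}, vol.~52, no.~9, 2004.

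\bibitem{Shi}
C.~Shi, R.~A. Berry, and M.~L. Honig, ``Bi-directional training for adaptive beamforming and power control in interference networks,'' \emph{IEEE Trans. Signal Process.}, vol.~62, no.~3, 2014.

\bibitem{Gouda}
B.~Gouda and A.~T\"olli, ``Over-the-air beamforming design for full-duplex cell-free massive MIMO systems,'' arXiv:2605.07368, 2026.

\bibitem{JainYao}
R.~Jain and P.~Yao, ``A parallel approximation algorithm for positive semidefinite programming,'' in \emph{Proc. IEEE FOCS}, 2011.

\bibitem{ALO}
Z.~Allen-Zhu, Y.~T. Lee, and L.~Orecchia, ``Using optimization to obtain a width-independent, parallel, simpler, and faster positive SDP solver,'' in \emph{Proc. ACM-SIAM SODA}, 2016.

\bibitem{JLT}
A.~Jambulapati, J.~Li, and K.~Tian, ``Robust sub-Gaussian principal component analysis and width-independent Schatten packing,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{Young}
N.~E. Young, ``Sequential and parallel algorithms for mixed packing and covering,'' in \emph{Proc. IEEE FOCS}, 2001.

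\bibitem{CDST}
Y.~Carmon, J.~C. Duchi, A.~Sidford, and K.~Tian, ``A rank-1 sketch for matrix multiplicative weights,'' in \emph{Proc. COLT}, 2019.

\bibitem{DKPP}
I.~Diakonikolas, D.~M. Kane, A.~Pensia, and T.~Pittas, ``Nearly-linear time and streaming algorithms for outlier-robust PCA,'' in \emph{Proc. ICML}, 2023.

\bibitem{SER}
M.~Simchowitz, A.~El~Alaoui, and B.~Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' in \emph{Proc. ACM STOC}, 2018.

\bibitem{DS}
K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. Elsevier, 2001.

\bibitem{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, ``Learnability and the Vapnik--Chervonenkis dimension,'' \emph{J. ACM}, vol.~36, no.~4, 1989.

\end{thebibliography}

\end{document}
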